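# ANCHORED MAXIMUM-ENTROPY REINFORCEMENT LEARNING IS A SEMIDEFINITE PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum-entropy (MaxEnt) reinforcement learning needs a log-density that an implicit policy does not supply. SNARL learns one by fitting an energy along a noise path anchored at a Gaussian, and refits it as the policy changes. We show that this path can be used to solve the control problem globally, without estimating the density of any policy that is run. Suppose that the energy and flow map along the *optimal* policy's path are represented by a model linear in $m$ parameters. Then, under arbitrary dynamics, one semidefinite program of size $\mathrm{poly}(m)$ recovers the optimal value, the normalized optimal log-density, and a one-step actor that is near-optimal for the exact MaxEnt objective. The data are rollouts of any policies, even deterministic ones, whose feature moments affinely span those of the optimum. No value-function class, density-ratio bound, or optimization oracle is needed. Without spanning data, a weak reward maximizer suffices. If computation is unrestricted, $\tilde O(m^4/\varepsilon^2)$ rollouts suffice with no oracle. In contrast, when only the noiseless log-density is linear, the problem is NP-hard with spanning data and needs exponentially many samples without them.

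## 1 INTRODUCTION

MaxEnt reinforcement learning (RL) rewards a policy for its entropy as well as its return (Haarnoja et al., 2018). Its optimal policy is a Boltzmann distribution that can have many modes. Generative policies can represent such distributions, and one-step generators can sample them quickly, but their log-densities are usually unavailable.

SNARL (Anonymous, 2027) estimates the log-density with a separate energy network. It uses dual score matching (Guth et al., 2025) and fixes the remaining state-dependent offset at the Gaussian end of the noise path. Its analysis assumes a fixed policy and exactly matched derivatives.

Two obstacles separate this from a guarantee for control. First, the energy must follow a moving policy. In SNARL's closed-loop diagnostic, the policy collapses when the energy receives one update per actor update. Second, even an exact entropy leaves a nonconvex optimization over policies.

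In this work, we avoid both obstacles by fitting the energy of the optimal policy directly. Used as a reward bonus, this energy makes *all policies earn the same return*, a property that can be checked on rollouts of any policies. The difficulty is to keep candidate energies normalized. Along an anchored noise path, normalization is governed by a low-degree polynomial in the parameters, and the error of a candidate is a sum of squares. A semidefinite relaxation therefore loses nothing.

Our results are of three kinds:

- **Global solution in polynomial time.** One semidefinite program returns the optimal value, a one-pass energy, and a one-step actor, with finite-sample and approximation-error bounds (Theorems 1 and 2).
- **Learning without spanning data.** Any weak reward maximizer can supply the data, with one energy update per call (Theorem 3). Polynomially many rollouts suffice without such an oracle (Theorem 4).
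- **An exponential benefit of the noise path.** Both the computational and the statistical guarantee fail if the model represents only the noiseless log-density (Proposition 5).

## 2 RELATED WORK

**MaxEnt RL with Generative Policies.** DIME optimizes a lower bound on entropy (Celik et al., 2025), and MaxEntDP estimates log-densities from denoising errors (Dong et al., 2025). Zhu et al. (2026) and Šiška & Zhang (2026) analyze the global convergence of Wasserstein policy updates, which transport the action distribution at each state using the current soft Q-function. Chen et al. (2026) treat softmax policies. We know of no earlier polynomial-time guarantee for generative MaxEnt policies whose only representation assumption concerns the optimal policy.

**Consistency Equations and Convex Programs.** The equal-return property is path consistency (Nachum et al., 2017), which Brekelmans et al. (2022) interpret as indifference in a game. No-regret methods for entropy games appear in Zahavy et al. (2021) and Tiapkin et al. (2023). Linear programs for control impose Bellman inequalities, and extending these beyond the data calls for nonnegative weights, such as conic covers or density ratios (Lakshminarayanan et al., 2018; Zhan et al., 2022). Our constraints are equalities, so signed weights suffice. Combining sampled equalities with a semidefinite variable is an idea of Rudi et al. (2020), applied to control by Berthier et al. (2022). They represent a nonnegative slack as a sum of squares, whereas our certificate comes from the noise path. We use the moment relaxation of Lasserre (2001), in the language of pseudo-expectations (Barak et al., 2014).

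**Score-based Log-Density Estimation.** Our bonus builds on the likelihood bound of Song et al. (2021). We add a Fokker–Planck residual, as in Lai et al. (2023), a flow-map residual, as in Boffi et al. (2024), and SNARL's anchor. None of these terms is new. What we prove is that using them as a bonus gives an exact convex formulation of the control problem.

## 3 PRELIMINARIES

Consider a Markov decision process with an arbitrary state space and transition kernel $P$, rewards in $[0,1]$, and discount $\gamma$. An action $x\in\mathbb R^d$ is executed as $a=2\Phi(x)-1\in(-1,1)^d$, where $\Phi$ is the Gaussian distribution function applied coordinatewise. Let $q=\mathcal N(0,I)$. The entropy of $a$ equals $\mathcal H(\pi)=-\mathrm{KL}(\pi\|q)$ up to the constant $d\log2$. We write $\rho_\pi$ for the normalized discounted occupancy measure. One rollout stopped at a geometric time gives one sample from it.

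**Maximum Entropy Framework.** The objective is
$$J(\pi)=\mathbb E_{\rho_\pi}\big[r+\tau\mathcal H(\pi(\cdot\mid s))\big],$$
with optimum $J^*\in[0,1]$. The optimal policy $\pi^*$ has density $e^{-U_0^*}$ with respect to $q$, where $U_0^*=(V^*-Q^*)/\tau$ and $V^*,Q^*$ are the soft optimal value functions. Thus $|U_0^*|\le B:=1/(\tau(1-\gamma))$. Since $r+\tau U_0^*=V^*-\gamma PV^*$, telescoping gives
$$\mathbb E_{\rho_\pi}[r+\tau U_0^*]=J^*\qquad\text{for every policy }\pi. \tag{1}$$
In particular, $J^*-J(\pi)=\tau\,\mathbb E_{\rho_\pi}\mathrm{KL}(\pi\|\pi^*)$.

**The Anchored Noise Path.** We index variance-preserving corruption by Ornstein–Uhlenbeck time:
$$X_t=e^{-t}x+\sqrt{1-e^{-2t}}\,z,\qquad z\sim q.$$
Its generator is $L=\Delta-x\cdot\nabla$. Let $\pi_t^*$ be the law of $X_t$ when $x\sim\pi^*(\cdot\mid s)$, and let $U_t^*=-\log(d\pi_t^*/dq)$. We often suppress the state. Then
$$\partial_tU^*-LU^*+|\nabla U^*|^2=0,\qquad U_t^*\to0\quad(t\to\infty). \tag{2}$$
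The limit is the Gaussian anchor. The flow $\dot x=\nabla U_t^*(x)$ carries the laws $\pi_t^*$ into one another.

Fix $0<t_0<1\le T$. An energy $U$ defines a diffusion policy. Start at $Y_T\sim q$, run
$$dY=-(Y+2\nabla U(Y,t))\,du+\sqrt2\,dW_u,\qquad u=T-t, \tag{3}$$
and play $Y_{t_0}$. The time reversal of the corruption of $\pi^*$ solves (3) with $U=U^*$, started from $\pi_T^*$ (Haussmann & Pardoux, 1986).

**The Model.** For $\theta$ in the unit ball of $\mathbb R^m$, the energy and the generator are
$$U_\theta(s,x,t)=\sum_i\theta_iU_i(s,x,t),\qquad F_\theta(s,x,t)=x+\sum_i\theta_iF_i(s,x,t),$$
with $F_i(s,x,t_0)=0$. The features are known and may be nonlinear, for example the last hidden layer of a network. They are bounded at $x=0$. Their derivatives of first order in $(x,t)$ and second order in $x$ are bounded and continuous.

## 4 MAXIMUM ENTROPY RL AS A SEMIDEFINITE PROGRAM

We first construct a convex family of bonuses, none of which underestimates the entropy of $\pi^*$. We then select a bonus using (1) and read off the policy. All proofs are in Appendix A.

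### 4.1 A Convex Family of Entropy Bonuses

Define the residuals
$$R_\theta=\partial_tU_\theta-LU_\theta+|\nabla U_\theta|^2,\qquad D_\theta=\partial_tF_\theta+(\nabla F_\theta)\nabla U_\theta.$$
The first ties the time score to the space score. The second asks the generator to be constant along the flow. The bonus of an action is
$$c_\theta(s,x)=\mathbb E_z\Big[U_\theta(X_T,T)^2+\int_{t_0}^T\big(|\nabla U_\theta|^2-2LU_\theta+R_\theta^2+|D_\theta|^2\big)(X_t,t)\,dt\Big]. \tag{4}$$
The first two terms of the integrand give the denoising score-matching loss, up to a term independent of $\theta$. For the exact path, the bonus reproduces the optimal energy.

**Lemma 1 (The exact path).** *Suppose $U_0^*$ is $\Lambda$-Lipschitz in the executed action $a$, with $\Lambda\ge1$. Put $\omega_t=\Lambda\sqrt{dt}$. Whenever $\omega_t\le1$,*
$$\sup_x|U_t^*-U_0^*|\le4\omega_t,\qquad |U_T^*(x)|\le e^{2B-T}(|x|+\sqrt d). \tag{5}$$
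*Let $c^*$ be (4) evaluated at $U^*$ and its flow map to time $t_0$. If $\omega_{t_0}\le1$, then $|c^*-U_0^*|\le7\omega_{t_0}+\xi+\xi^2$, where $\xi=e^{2B-T}(e^{-T}|x|+2\sqrt d)$.*

The bonus is a quartic polynomial in $\theta$, so we can write
$$c_\theta(s,x)=\langle\psi(s,x),(1,\theta)^{\otimes4}\rangle.$$
One draw of $(t,z)$ gives an unbiased estimate $\hat\psi$ of the coefficient tensor $\psi$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $\theta$ of degree at most four such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0\ \ (\deg p\le2),\qquad \tilde{\mathbb E}[(1-|\theta|^2)p^2]\ge0\ \ (\deg p\le1). \tag{6}$$
Let $\mathcal K$ be the set of their moment tensors $M=\tilde{\mathbb E}(1,\theta)^{\otimes4}$. It is defined by linear matrix inequalities of size at most $(m+1)^2$, and it contains the tensor of every $\theta$ in the unit ball. Viewed as a matrix, $M$ is positive semidefinite with trace at most $4$, so its Euclidean norm is at most $4$. Define
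$$c_M=\langle\psi,M\rangle,\qquad e_M(s)=\mathbb E_{x\sim\pi^*(\cdot|s)}[c_M-U_0^*],\qquad \mathrm{Err}(M)=\mathbb E_{\rho_{\pi^*}}e_M(s).$$

**Lemma 2 (The error is a sum of squares).** *For every $M\in\mathcal K$ and every state, with $X_t\sim\pi_t^*$,*
$$e_M(s)\ge\mathrm{KL}(\pi_T^*\|q)+\mathbb E\,\tilde{\mathbb E}\,U_\theta(X_T,T)^2+\int_{t_0}^T\mathbb E\,\tilde{\mathbb E}\big[|\nabla U_\theta-\nabla U^*|^2+R_\theta^2+|D_\theta|^2\big]dt. \tag{7}$$
*Every term on the right is nonnegative.*

Our representation assumption is an averaged form of Lemma 1.

**Assumption A.** There is a $\theta^\circ$ in the unit ball such that $|\mathbb E_{\rho_\pi}[c_{\theta^\circ}-U_0^*]|\le\delta$ for $\pi=\pi^*$ and for every policy $\pi$ used to collect data. Under the latter policies, $\mathbb E\|\hat\psi\|^2\le\sigma^2$.

The data-collecting policies appear only as distributions under which the error is averaged. They need not have densities.

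### 4.2 Recovering the Value, the Energy, and the Actor

Let $\Psi(\pi)=\mathbb E_{\rho_\pi}\psi$. For $w\in\mathbb R^N$, write $\|w\|_N^2=\frac1N\sum_iw_i^2$. We call policies $\pi_1,\dots,\pi_N$ *$\lambda$-spanning* if there are real weights with
$$\frac1N\sum_iw_i=1,\qquad \|w\|_N\le\lambda,\qquad \Big\|\Psi(\pi^*)-\frac1N\sum_iw_i\Psi(\pi_i)\Big\|\le\delta. \tag{8}$$
The weights are unknown to the learner and may be negative. When the span is exact, the smallest $\lambda^2$ is one plus the squared Mahalanobis distance of $\Psi(\pi^*)$ from the points $\Psi(\pi_i)$. It can therefore be small even if the data never visit the modes of $\pi^*$. In any family of policies with bounded $\Psi$, some $N\le(m+1)^4+1$ members span the family's whole closed convex hull with $\lambda\le2N$ (a barycentric spanner; Awerbuch & Kleinberg, 2008).

Let $y_\pi(M)=\mathbb E_{\rho_\pi}[r+\tau c_M]$. Let $\hat y_i(M)$ be the average of $r+\tau\langle\hat\psi,M\rangle$ over $n$ independent samples from $\rho_{\pi_i}$. We solve
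$$\hat J=\min_{M\in\mathcal K,\ V\in[0,1]}\ V+\lambda\,\|\hat y(M)-V\mathbf 1\|_N. \tag{9}$$
This is a semidefinite program of size $\mathrm{poly}(m,N)$. It looks for the lowest level at which a bonus can make all the observed policies tie.

**Theorem 1 (Exactness).** *Under Assumption A and (8), any minimizer $\hat M$ of (9) satisfies*
$$\mathbb E\max\big\{\tau\,\mathrm{Err}(\hat M),\ |\hat J-J^*|\big\}\le\frac{2\lambda(1+4\tau\sigma)}{\sqrt n}+11\lambda\tau\delta.$$
*An additive error in solving (9) adds the same amount to the bound.*

To see why, suppose the observed policies tie at level $V$. By (8), the optimal policy also earns $V$ with this bonus. By (1), it earns $J^*+\tau\,\mathrm{Err}(M)$. Lowering $V$ therefore lowers the sum of the errors in (7), although these are measured under a policy that was never run.

The solution need not have rank one. Its first moment is enough.

**Theorem 2 (Rounding).** *Let $M\in\mathcal K$, $\bar\theta=\tilde{\mathbb E}\theta$, and $\eta=\mathrm{Err}(M)$. Draw $s$ from $\rho_{\pi^*}$.*

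*(a) Diffusion policy. The policy $\pi_{\bar\theta}$ defined by (3) satisfies $\mathbb E_s\mathrm{KL}(\pi_{t_0}^*\|\pi_{\bar\theta})\le\eta$.*

*(b) One-pass energy. Without subtracting any offset,*
$$\mathbb E_s\mathbb E_{x\sim\pi_{t_0}^*}\big|U_{\bar\theta}(s,x,t_0)-U_{t_0}^*(s,x)\big|\le\eta+\sqrt{(T+5)\eta}.$$

*(c) One-step actor. Let $\Lambda$ be as in Lemma 1. Let $K^2$ bound both $2(d+\sum_i\|\nabla F_i\|_F^2)$ and $\sum_i|F_i(s,0,T)|^2$. For $t_0\le u\le1/(2\Lambda^2d)$, let $\hat\pi$ play*
$$x=e^{-u}F_{\bar\theta}(s,z',T)+\sqrt{1-e^{-2u}}\,z,\qquad z,z'\sim q\ \text{independent}. \tag{10}$$
*Put $k=2K^2T\eta/u+6\Lambda\sqrt{du}$ and $\hat B=B+2K^2d+d\log(1/u)$. Then*
$$\mathbb E_s\mathrm{KL}(\hat\pi\|\pi^*)\le k,\qquad J^*-J(\hat\pi)\le\tau k+\frac{\tau\hat B\sqrt k}{1-\gamma}.$$

In part (c), $J(\hat\pi)$ contains the true entropy of the implicit policy. The actor is $\varepsilon$-optimal once $\eta$ and $t_0$ are below an inverse polynomial in $1/\varepsilon$ and the displayed parameters.

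> **Algorithm 1** Convex anchored MaxEnt RL
> 1. Draw $n$ samples $(s,x,r)$ from each of $\pi_1,\dots,\pi_N$.
> 2. Corrupt each action and record $\hat\psi$.
> 3. Solve (9), and let $\bar\theta$ be the first moment of the solution.
> 4. Return the value $\hat J$, the energy $U_{\bar\theta}(\cdot,\cdot,t_0)$, and the actor (10).

The terms of (4) can be used separately. Dropping $|D_\theta|^2$ removes all assumptions on the generator and loses only part (c). Dropping the other two squared penalties as well leaves the *score-only* program, for which Theorem 1 and part (a) still hold. Its bonus is quadratic, so we may replace $\mathcal K$ by the set of means and covariances with $|\bar\theta|^2+\operatorname{tr}C\le1$. That program has an equivalent form as an ensemble, in the manner of Burer & Monteiro (2005).

**Corollary (No spurious local minima).** *In the score-only program, take the bonus to be the average of $c_{\theta^j}$ over $m+1$ vectors $\theta^j$ whose mean squared norm is at most one. Every local minimum over these vectors and $V$ is a global minimum of the program.*

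### 4.3 Learning without Spanning Data

An ordinary RL algorithm can collect the data, even if it is far from optimal. Call it *$\alpha$-weak*, for $0<\alpha\le1$, if on the reward $r+\tau c_M$ it returns two policies with
$$y_{\pi^+}(M)-y_{\pi^-}(M)\ge\alpha\big(y_{\pi^*}(M)-y_{\pi^+}(M)\big). \tag{11}$$
It is enough that their returns differ by an $\alpha$ fraction of the range of achievable returns. An exact maximizer qualifies with $\pi^-=\pi^+$, and may be deterministic.

In round $k$, call this algorithm on $M_k$ and draw one sample from each returned policy. Then take one projected gradient step on $\mathcal K$ with gradient
$$g_k=\hat\psi^++(\hat\psi^+-\hat\psi^-)/\alpha.$$

**Theorem 3 (Weak actors suffice).** *Under Assumption A and (11), with step size $8\alpha/(3\sigma\sqrt n)$, the average $\bar M$ of the first $n$ iterates satisfies*
$$\mathbb E\,\mathrm{Err}(\bar M)\le\frac1\alpha\Big(\frac{24\sigma}{\sqrt n}+3\delta\Big).$$
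*For a finite class $\mathcal F$ of nonlinear pairs $(U,F)$, exponential weights gives the same bound with $24\sigma$ replaced by $5\sigma\sqrt{\log|\mathcal F|}$. In that case $\sigma^2$ bounds the second moment of the largest absolute sampled bonus. Theorem 2 then applies to the averaged networks, with $K$ bounding each generator's Lipschitz constant and $|F(s,0,T)|$.*

Statistically, even the weak algorithm is unnecessary. Assume $\sum_i\int_{t_0}^T\sup_{s,x}|\nabla U_i|^2dt\le\kappa^2$ with $\kappa\ge1$, and put $G=1+\tau\kappa^2$. In place of Assumption A, suppose that some $\theta^\circ$ in the unit ball is accurate along the model's own sampling paths. That is, for each $\theta$, with $s\sim\rho_{\pi_\theta}$ and $Y$ following (3) for $U_\theta$,
$$\mathbb E\!\int_{t_0}^T\!|\nabla U_{\theta^\circ}-\nabla U^*|^2(Y_t,t)\,dt\le\delta^2,\qquad \mathbb E|U_{t_0}^*-U_0^*|(Y_{t_0})+\mathbb E|U_T^*(Y_T)|\le\delta. \tag{12}$$
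The second condition concerns the choice of $t_0$ and $T$, and is supplied by (5).

**Theorem 4 (Polynomial sample complexity under arbitrary dynamics).** *Let $\varepsilon,p\in(0,1/2)$ and $k_0=\lceil Cm^2\log(mG/\varepsilon)\rceil$, where $C$ is a large absolute constant. Suppose (12) holds with $\delta\le\varepsilon/(24G\sqrt{k_0+3})$. Then an algorithm using*
$$O\big(k_0^2G^2\varepsilon^{-2}\log(k_0/p)\big)$$
*rollouts returns, with probability at least $1-p$, a diffusion policy with $J(\pi_\theta)\ge J^*-\varepsilon$. Its running time is not claimed to be polynomial.*

## 5 ABLATING THE NOISE PATH

One might suspect that these guarantees follow from linearity of the normalized optimal log-density alone. They do not.

**Proposition 5.** *Suppose only that $U_0^*$ is linear in known features.*

*(a) There is a constant $\varepsilon>0$ for which producing an efficiently samplable $\varepsilon$-optimal policy is NP-hard under randomized reductions. This holds with one state, two features, exact representation, and two given policies that are $4$-spanning for these features.*

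*(b) There is a family of problems with $O(d)$ features of norm $O(d)$, $\gamma=1/2$, and $\tau=\Theta(1/d)$, whose representation error is at most $3\cdot2^{-d}$ at every reachable state and action. On some member, any learner taking $n$ environment steps is at least $1/32$-suboptimal with probability at least $1-(n+16)2^{-d}$.*

Part (b) adapts the construction of Wang et al. (2021) to the MaxEnt objective.

## 6 CONCLUSION

An anchored noise path replaces the normalizing integral in MaxEnt RL by polynomial identities. When the optimal path is linearly represented, this yields an exact convex formulation and polynomial sample complexity under arbitrary dynamics.

The results concern a new training objective and do not show that SNARL's own updates converge. Representing the whole path is stronger than representing its endpoint, and approximation error is amplified by $\lambda$ or $1/\alpha$. The constant $K$, needed only for the one-step actor, can be large for well-separated modes. Whether Theorem 4 can be achieved in polynomial time remains open. The analogous problem for linear optimal values is hard (Kane et al., 2022).

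## A DERIVATION

Time integrals run over $[t_0,T]$. By reversibility, $e^{-U_t^*(x)}=\mathbb E[e^{-U_0^*(X_t)}\mid x]$. This is a Gaussian average of a function with values in $[e^{-B},e^B]$. Hence $U^*$ is smooth on $[t_0,T]$ with bounded spatial derivatives, which justifies the integrations by parts and stochastic calculus below. The functional $\tilde{\mathbb E}$ acts on finitely many coefficients, so it commutes with integrals. By (6), $(\tilde{\mathbb E}p)^2\le\tilde{\mathbb E}p^2$ whenever $\deg p\le2$.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The scalar map $a(x)=2\Phi(x)-1$ satisfies $|a'(x)|\le1$ and $|xa'(x)|\le1$. Therefore
$$|U_0^*(X_t)-U_0^*(x)|\le\Lambda\big(t\sqrt d+\sqrt{2t}\,|z|\big).$$
The right side has mean at most $(1+\sqrt2)\omega_t$. By Gaussian concentration, the logarithm of its exponential moment is at most $(1+\sqrt2)\omega_t+\Lambda^2t\le4\omega_t$. Together with Jensen's inequality, this gives the first bound in (5).

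By Pinsker's inequality, the law of $X_T$ given $x$ is within total variation $e^{-T}(|x|+\sqrt d)$ of $q$. Thus $|e^{-U_T^*(x)}-1|\le e^{B-T}(|x|+\sqrt d)$. The logarithm is $e^B$-Lipschitz on $[e^{-B},\infty)$, which gives the second bound.

For the exact pair, both residuals vanish. Equation (2) gives $|\nabla U^*|^2-2LU^*=-(\partial_t+L)U^*$, so
$$c^*=\mathbb E\big[U_{t_0}^*(X_{t_0})-U_T^*(X_T)+U_T^*(X_T)^2\big].$$
The first term is within $7\omega_{t_0}$ of $U_0^*(x)$. The root mean square of $U_T^*(X_T)$ is at most $\xi$. ∎

*Proof of Lemma 2.* Under $\pi_t^*$, integration by parts gives
$$\mathbb E\,LU_\theta=\mathbb E\,\nabla U_\theta\cdot\nabla U^*,\qquad \frac d{dt}\mathrm{KL}(\pi_t^*\|q)=-\mathbb E|\nabla U^*|^2.$$
Consequently
$$\int\mathbb E\big[|\nabla U_\theta|^2-2LU_\theta\big]dt=\int\mathbb E|\nabla U_\theta-\nabla U^*|^2dt-\mathrm{KL}(\pi_{t_0}^*\|q)+\mathrm{KL}(\pi_T^*\|q).$$
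This is an identity of polynomials in $\theta$, so we may apply $\tilde{\mathbb E}$. Add the remaining terms of (4), and use
$$-\mathbb E_{\pi^*}U_0^*=\mathrm{KL}(\pi^*\|q)\ge\mathrm{KL}(\pi_{t_0}^*\|q).$$
This proves (7). Each expression under $\tilde{\mathbb E}$ in (7) is a sum of squares of polynomials of degree at most two. ∎

### A.2 Exactness of the relaxation

*Proof of Theorem 1.* Let $M^\circ$ be the tensor of $\theta^\circ$, and write $y_i=y_{\pi_i}$. Put $\zeta=\sup_{M\in\mathcal K}\|\hat y(M)-y(M)\|_N$. Since $\|M\|\le4$, a variance calculation gives $\mathbb E\zeta\le(1+4\tau\sigma)/\sqrt n$.

*Step 1: an upper bound on the program.* By (1) and Assumption A, $|y_i(M^\circ)-J^*|\le\tau\delta$ for every $i$. The feasible point $(M^\circ,J^*)$ therefore gives
$$\hat J\le J^*+\lambda(\zeta+\tau\delta). \tag{13}$$

*Step 2: a lower bound at every feasible point.* We have $\mathrm{Err}(M^\circ)\le\delta$ and $\|M-M^\circ\|\le8$. By (8) and Cauchy–Schwarz,
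$$\begin{aligned}
\tau\,\mathrm{Err}(M)&\le\tau\langle\Psi(\pi^*),M-M^\circ\rangle+\tau\delta\\
&\le\frac1N\sum_iw_i\big(y_i(M)-y_i(M^\circ)\big)+9\tau\delta\\
&\le V+\lambda\|\hat y(M)-V\mathbf 1\|_N-J^*+\lambda\zeta+(\lambda+9)\tau\delta.
\end{aligned} \tag{14}$$

*Step 3: conclusion.* At a minimizer, (13) and (14) give $\tau\,\mathrm{Err}(\hat M)\le2\lambda\zeta+(2\lambda+9)\tau\delta$. Lemma 2 gives $\mathrm{Err}(\hat M)\ge0$, so (14) also yields $\hat J\ge J^*-\lambda\zeta-(\lambda+9)\tau\delta$. Finally, $\lambda\ge1$ by (8). An optimization error enters only through (13). ∎

*Proof of the Corollary.* The bonus depends on the ensemble only through its mean and covariance $C$. Express the centered vectors in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{m+1}$. They form an $m\times m$ matrix with polar decomposition $\sqrt{m+1}\,C^{1/2}O$. Keep $O$ fixed. Since the matrix square root is continuous, every nearby feasible mean and covariance is realized by a nearby feasible ensemble. A local minimum over ensembles is therefore a local minimum of the convex program, and hence a global one. ∎

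### A.3 Proof of Theorem 2

Fix a state and put $e=e_M(s)$. Denote the five terms of (7), in order, by $k_T,\mathcal A,\mathcal S,\mathcal R,\mathcal D$. Their sum is at most $e$. Let $h_\theta=U_\theta-U^*$ and $\bar h=h_{\bar\theta}$. Since $h_\theta$ is affine in $\theta$, we have $\int\mathbb E|\nabla\bar h|^2dt\le\mathcal S$. The statewise bounds below are concave in $e$, so Jensen's inequality permits averaging over states.

*Step 1: the diffusion policy.* The time reversal and the sampler (3) have drifts that differ by $2\nabla\bar h$, and diffusion coefficient $\sqrt2$. Girsanov's theorem and data processing give
$$\mathrm{KL}(\pi_{t_0}^*\|\pi_{\bar\theta})\le k_T+\mathcal S\le e.$$

*Step 2: the energy.* Subtracting (2) from the definition of $R_\theta$ gives
$$\partial_th_\theta-Lh_\theta+2\nabla U^*\cdot\nabla h_\theta=R_\theta-|\nabla h_\theta|^2.$$
The left side is affine in $\theta$, so applying $\tilde{\mathbb E}$ replaces $h_\theta$ by $\bar h$ there. Itô's formula along the time reversal now gives
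$$\bar h(X_{t_0},t_0)=\bar h(X_T,T)+\int\tilde{\mathbb E}\big[|\nabla h_\theta|^2-R_\theta\big]dt+Z,$$
where $Z$ is a stochastic integral with $\mathbb EZ^2\le2\mathcal S$.

The negative part of $\log(d\pi_T^*/dq)$ has mean at most $\mathrm{TV}(\pi_T^*,q)$ under $\pi_T^*$. Pinsker's inequality thus gives $\mathbb E|U_T^*(X_T)|\le k_T+\sqrt{2k_T}$. It follows that
$$\mathbb E|\bar h(X_{t_0},t_0)|\le k_T+\mathcal S+\sqrt{\mathcal A}+\sqrt{2k_T}+\sqrt{T\mathcal R}+\sqrt{2\mathcal S}\le e+\sqrt{(T+5)e}.$$

*Step 3: the generator.* Set $\theta_0=1$, $A_0=I$, and $A_i=\nabla F_i$. For any vector $v$ that is affine in $\theta$, Lagrange's identity reads
$$(1+|\theta|^2)\sum_{i=0}^m|A_iv|^2-|(\nabla F_\theta)v|^2=\sum_{i<j}|\theta_iA_jv-\theta_jA_iv|^2.$$
The two inequalities in (6) then imply
$$\tilde{\mathbb E}|(\nabla F_\theta)v|^2\le2\sum_{i=0}^m\tilde{\mathbb E}|A_iv|^2\le K^2\,\tilde{\mathbb E}|v|^2.$$
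Apply this with $v=\nabla h_\theta$ in the identity
$$\partial_tF_\theta+(\nabla F_\theta)\nabla U^*=D_\theta-(\nabla F_\theta)\nabla h_\theta.$$
Its left side is affine in $\theta$, so
$$\int\mathbb E\big|\partial_tF_{\bar\theta}+(\nabla F_{\bar\theta})\nabla U^*\big|^2dt\le2\mathcal D+2K^2\mathcal S\le2K^2e.$$

Let $x_t\sim\pi_t^*$ follow the exact flow. The integrand is the squared derivative of $F_{\bar\theta}(x_t,t)$, and $F_{\bar\theta}(x_{t_0},t_0)=x_{t_0}$. Hence
$$\mathbb E|F_{\bar\theta}(x_T,T)-x_{t_0}|^2\le2TK^2e.$$
The inequality of Talagrand (1996) gives $W_2^2(\pi_T^*,q)\le2k_T$, and $F_{\bar\theta}$ is $K$-Lipschitz. The law $\mu$ of $F_{\bar\theta}(z',T)$ therefore satisfies $W_2^2(\mu,\pi_{t_0}^*)\le8TK^2e$.

*Step 4: the exact objective.* Couple $\mu$ and $\pi_{t_0}^*$ optimally, and corrupt both for time $u$. Convexity of KL divergence gives
$$\mathrm{KL}(\hat\pi\|\pi_{t_0+u}^*)\le\frac{W_2^2(\mu,\pi_{t_0}^*)}{2(e^{2u}-1)}\le\frac{2TK^2e_M(s)}u.$$
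By (5), replacing $\pi_{t_0+u}^*$ with $\pi^*$ adds at most $4\omega_{2u}\le6\Lambda\sqrt{du}$. This proves the first claim of (c).

At every state, convexity also gives
$$\mathrm{KL}(\hat\pi\|\pi^*)\le B+\tfrac12\mathbb E|F_{\bar\theta}(z',T)|^2+\tfrac d2\log(1/u)\le\hat B.$$
Couple the two policies until their actions first differ. This bounds the total variation between their state occupancies by
$$\frac{\mathbb E_{\rho_{\pi^*}}\mathrm{TV}(\hat\pi,\pi^*)}{1-\gamma}\le\frac{\sqrt k}{1-\gamma}.$$
Substituting into the identity after (1) proves the second claim. ∎

### A.4 Proof of Theorem 3

For the policies returned in round $k$, define the affine function
$$\ell_k=y_{\pi^+}+(y_{\pi^+}-y_{\pi^-})/\alpha.$$
By (11) and (1),
$$\ell_k(M_k)\ge y_{\pi^*}(M_k)=J^*+\tau\,\mathrm{Err}(M_k).$$
By (1) and Assumption A, $\ell_k(M^\circ)\le J^*+3\tau\delta/\alpha$. Conditionally on the past and the returned policies, $\tau g_k$ is an unbiased gradient of $\ell_k$. Hence
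$$\mathbb E\,\mathrm{Err}(M_k)\le\mathbb E\langle g_k,M_k-M^\circ\rangle+3\delta/\alpha,\qquad \mathbb E\|g_k\|^2\le9\sigma^2/\alpha^2.$$
Projected gradient descent with step $\nu$ on a set of diameter at most $8$ satisfies
$$\sum_k\langle g_k,M_k-M^\circ\rangle\le\frac{32}\nu+\frac\nu2\sum_k\|g_k\|^2.$$
With the stated step, the right side has mean at most $24\sigma\sqrt n/\alpha$. The claim follows because $\mathrm{Err}$ is affine.

For a finite class, let $\mathcal K$ be the simplex and $\psi$ the vector of bonuses. Exponential weights has regret at most $\nu^{-1}\log|\mathcal F|+\frac\nu2\sum_k\|g_k\|_\infty^2$, and optimizing $\nu$ gives the stated bound. Here $\tilde{\mathbb E}$ is an ordinary expectation. The proofs of Lemma 2 and Theorem 2 apply, with the Lipschitz bound replacing Lagrange's identity. ∎

### A.5 Proof of Theorem 4

We combine the path-space objective of diffusion samplers (Vargas et al., 2023) with optimistic elimination (Jiang et al., 2017; Du et al., 2021).

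*Step 1: every policy gives a quadratic equation.* With states and paths generated by $\pi_\theta$, define
$$\Sigma(\theta)_{il}=\mathbb E\int\nabla U_i\cdot\nabla U_l\,dt,\qquad j(\theta)=\mathbb E_{\rho_{\pi_\theta}}r-\tau\,\theta^\top\Sigma(\theta)\theta.$$
The process (3) with $U=0$ preserves $q$. Girsanov's theorem and data processing therefore give $j(\theta)\le J(\pi_\theta)$. Itô's formula and (2) give
$$\mathbb E\big[U_{t_0}^*(Y_{t_0})-U_T^*(Y_T)\big]=\mathbb E\int|\nabla U_\theta-\nabla U^*|^2dt-\theta^\top\Sigma(\theta)\theta.$$
By (12), replacing $U^*$ with $U_{\theta^\circ}$ in the integral changes its expectation by at most $\delta(\delta+4\kappa)$. Combining this with (1) and the second condition in (12) yields
$$\big|j(\theta)+\tau\|\theta-\theta^\circ\|_{\Sigma(\theta)}^2-J^*\big|\le6G\delta, \tag{15}$$
where $\|v\|_\Sigma^2=v^\top\Sigma v$.

*Step 2: the algorithm.* Put $\beta=\varepsilon/(2\sqrt{k_0+3})$. In round $k$, choose $(\theta_k,V_k)$ to maximize $V\in[0,1]$, subject to $|\theta|\le1$ and $|f_l(\theta,V)|\le\beta$ for all $l<k$. Run $\pi_{\theta_k}$ for $O(G^2\beta^{-2}\log(k_0/p))$ rollouts. Form the empirical estimates $\hat j_k$ and $\hat\Sigma_k$, and set
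$$f_k(\theta,V)=\hat j_k+\tau\|\theta_k-\theta\|_{\hat\Sigma_k}^2-V.$$
Stop and return $\theta_k$ if $|f_k(\theta_k,V_k)|\le\varepsilon/2$.

Each sampled Gram matrix has Frobenius norm at most $\kappa^2$. By the Hoeffding inequality for bounded vectors, with probability at least $1-p$, the estimation error in $f_k$ is at most $\beta/2$, uniformly over the ball and over $k\le k_0$. On this event, (15) keeps $(\theta^\circ,J^*)$ feasible, so $V_k\ge J^*$. At termination,
$$J(\pi_{\theta_k})\ge\hat j_k-\beta/2\ge J^*-\varepsilon.$$

*Step 3: termination.* Write $f_k(\theta,V)=\langle b_k,(1,\theta,\theta\theta^\top,V)\rangle$. The dimension is at most $4m^2$, and $|b_k|=O(G)$. Let $v_k=(1,\theta_k,\theta_k\theta_k^\top,V_k)$, so that $|v_k|\le2$. For $W_k=\beta^2I+\sum_{l<k}b_lb_l^\top$ and $k\le k_0$,
$$v_k^\top W_kv_k\le(k+3)\beta^2\le\varepsilon^2/4.$$
If round $k$ does not stop, Cauchy–Schwarz gives $b_k^\top W_k^{-1}b_k>1$, and so $\det W_{k+1}>2\det W_k$. If this happened in each of $k_0$ rounds, we would have
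$$2^{k_0}\le\big(1+O(k_0G^2/\beta^2)\big)^{4m^2}.$$
This is false for large enough $C$. ∎

### A.6 Proof of Proposition 5

*Part (a).* Given a graph on $d$ vertices, let $r(x)$ be the fraction of edges cut by $\operatorname{sign}(x)$, and take $\gamma=0$. Then $U_0^*=(J^*-r)/\tau$ lies in the span of $1$ and $r$. The empty cut and a greedy cut of at least half the edges are $4$-spanning for these features.

Conditioning $q$ on a best orthant gives $J^*\ge\mathrm{OPT}-\tau d\log2$. Take $\tau=\varepsilon/d$. Since $\mathcal H\le0$, an $\varepsilon$-optimal policy cuts an expected fraction of at least $\mathrm{OPT}-2\varepsilon$. As $\mathrm{OPT}\ge1/2$, a small constant $\varepsilon$ gives an approximation ratio above $16/17$, which is NP-hard (Håstad, 2001).

*Part (b), Step 1: the instances.* Let $N=2^d$, and identify each action with its orthant $j\in\{1,\dots,N\}$. Random choice gives unit vectors $u_0,\dots,u_N$ in dimension $O(d)$ with $|\langle u_i,u_j\rangle|\le1/8$ for $i\ne j$. Put $p_{ij}=\langle u_i,u_j\rangle+1/4$ for $i\ne j$, and $p_{ii}=1/4$. Set $\gamma=1/2$ and $\tau=1/(32\log N)$.

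The states are $0,\dots,N$ and an absorbing state with reward zero. The process starts at $0$. Each instance has a secret action $j^*$. At state $i$:

- Action $j^*$ pays $1/32+p_{ij^*}$ and leads to the absorbing state.
- Any other action $j$ pays $1/32-p_{ij}/4\le0$. It leads to state $j$ with probability $2p_{ij}$, and to the absorbing state otherwise.

State $j^*$ is unreachable. Adding $1/16$ to all rewards puts them in $[0,1]$ without changing $U_0^*$ or any suboptimality, so we work with the unshifted rewards.

*Step 2: representation.* Let $V(i)=p_{ij^*}$ for $i\ne j^*$, with $V=0$ at the absorbing state. For every action $j$, including $j^*$,
$$Q(i,j):=(r+\gamma PV)(i,j)=\tfrac1{32}+p_{ij}\langle u_j,u_{j^*}\rangle.$$
The secret action beats every other by at least $1/8-3/64>1/16$. Hence
$$0\le\tau\log\Big(\frac1N\sum_je^{Q(i,j)/\tau}\Big)-V(i)\le\tau Ne^{-1/(16\tau)}=\frac\tau N.$$
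Monotonicity and contraction of the soft Bellman operator give $0\le V^*-V\le2\tau/N$ on reachable states. Thus $U_0^*$ is within $3/N$ of $(V-Q)/\tau$. This function is linear in $(1,u_{j^*})$, with known features of norm $O(1/\tau)$.

*Step 3: the secret is hard to find.* Draw $j^*$ uniformly. Couple the learner with its run in the problem that has no secret action. The two runs agree unless it plays $j^*$, which has probability at most $n/N$.

In the problem with no secret, the returned policy's expected discounted counts of the $N$ actions sum to at most $2$. The count for $j^*$ therefore exceeds $1/8$ with probability at most $16/N$. Outside these two events, the policy's discounted value is at most $\frac18\cdot\frac{13}{32}<\frac1{16}$, because all other rewards and all entropy terms are nonpositive. On the other hand, $V^*(0)\ge1/8$. Multiplying the difference by $1-\gamma$ proves the claim. ∎
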